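\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\medskip\noindent\textsc{Proof.}}{\hfill$\blacksquare$\medskip}
\newcommand{\DLCA}{\mathrm{DLCA}}
\newcommand{\fun}{\mathsf{fun}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\ff}{\mathfrak{f}}

\begin{document}

\title{Trade-offs between Plausibility and Desirability:\\
Which Forbidden Pattern Makes the One-Agent\\
Logic of Cognitive Attitudes Decidable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Lorini's Dynamic Logic of Cognitive Attitudes, an agent ranks worlds by plausibility and by desirability. We ask what happens when one pattern of trade-offs between the two rankings, described by a permutation, is forbidden. We answer the question for one agent and every permutation. If the rankings have no ties, satisfiability is decidable exactly when the pattern has length at most three. If ties are allowed, it is decidable exactly when the pattern has length at most three and is neither $123$ nor $321$. For these two patterns, the problem without ties is EXPSPACE-complete, although first-order logic is undecidable on the same models. All these results hold for both finite and arbitrary models.
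\end{abstract}

\section{Introduction}

Qualitative theories of agency replace probability and utility by two orderings of possible worlds. The Dynamic Logic of Cognitive Attitudes ($\DLCA$) of Lorini \cite{Lorini} combines these orderings by composition, union, intersection, converse and test, and thereby expresses many forms of belief, desire and preference. Lorini takes the two orderings to be independent. He briefly considers a wishful thinker, for whom they are not, and leaves decidability open.

This paper asks how far the two orderings may diverge before reasoning about the agent becomes undecidable. Consider a vehicle waiting at a junction. It finds a long wait more plausible than a short one, but less desirable. Call such a pair of worlds a \emph{conflict}. If it also envisages not waiting at all, which is less plausible and more desirable than both, then it has three worlds in pairwise conflict. Call this a \emph{trilemma}. When the worlds are listed by increasing plausibility, their desirability ranks read $21$ in a conflict and $321$ in a trilemma. An agent without conflicts is an extreme wishful thinker. An agent without trilemmas may have many conflicts, but no chain of them.

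In the same way, every permutation $\sigma$ describes a pattern that one may forbid. The resulting constraint persists when the agent learns something and discards worlds. For one agent, we obtain the following classification of both satisfiability and finite satisfiability.

\begin{center}
\begin{tabular}{lll}
\hline
Forbidden pattern & Without ties & Ties allowed\\
\hline
$1,12,21,132,213,231,312$ & decidable & decidable\\
$123,321$ & EXPSPACE-complete & undecidable\\
any pattern of length $\geq4$ & undecidable & undecidable\\
\hline
\end{tabular}
\end{center}

The middle row is the least expected. Models without ties or trilemmas contain arbitrarily large grids, and their first-order theory is undecidable. We show that no formula of $\DLCA$ can force these grids to be present. This changes as soon as ties are allowed. The last row says that it also changes when the forbidden pattern has a fourth world, whatever its shape.

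The closest logical results concern fragments of first-order logic with two orders. Finite satisfiability of two-variable logic is undecidable with two total preorders \cite{SZ}, so the undecidability of unrestricted $\DLCA$ is no surprise. With two linear orders that problem is EXPSPACE-complete \cite{SZ,BKS}. The uniform one-dimensional fragment, which admits further relations of any arity, is undecidable with two linear orders \cite{IK}. The language of $\DLCA$ is close to the unary negation fragment \cite{StC} and to the one-dimensional fragment, studied over words and trees in \cite{KK}. We know of no earlier classification of any of these logics by forbidden patterns.

Our geometry builds on work on permutation pattern matching. Staircase decompositions are due to Guillemot and Vialette \cite{GV} and Albert et al.\ \cite{Albert}. Staircases and spirals of nested pairs were used by Jel\'inek and Kyn\v{c}l \cite{JK}. Jel\'inek, Opler and Pek\'arek \cite{JOP} placed inverted pairs along such paths, and obtained NP-hardness of pattern matching for three of the seven symmetry types of length four. We let other points separate an inverted pair from one side only, and our construction covers all seven types.

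Section~\ref{sec:logic} fixes the setting. Sections~\ref{sec:321} and~\ref{sec:132} treat the decidable cases. Section~\ref{sec:undec} treats the undecidable ones and completes the classification. Section~\ref{sec:ext} considers two extensions, and Section~\ref{sec:end} concludes.

\section{Cognitive Models and Forbidden Patterns}\label{sec:logic}

Until Section~\ref{sec:ext} there is one agent. Programs never leave her information set, so we may assume that this set is the whole model. We use the indices $1$ for plausibility and $2$ for desirability.

\begin{definition}[Model]
A frame is a nonempty countable set $W$ with two total preorders $\leq_1,\leq_2$. It is strict if both are antisymmetric. A model adds a valuation of atoms and nominals, such that every world satisfies a nominal and no nominal holds at two worlds.
\end{definition}

Countability is imposed in \cite{Lorini} by the countable supply of nominals. With $p$ an atom, $x$ a nominal and $j\in\{1,2\}$, the language is
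\begin{align*}
\pi&::={\equiv}\mid{\leq_j}\mid{\leq_j^\sim}\mid\pi;\pi\mid\pi\cup\pi\mid\pi\cap\pi\mid-\pi\mid\varphi?\\
\varphi&::=p\mid x\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\pi]\varphi .
\end{align*}
Here $\equiv$ denotes $W\times W$, $\leq_j^\sim$ the complement of $\leq_j$, and $-\pi$ the converse of $\pi$. The other constructs have their usual relational meaning. The strict parts $<_j$, their converses $>_j$ and the ties $\approx_j$ are definable programs. We write $\Box$ for $[\equiv]$ and $\Diamond$ for its dual.

We picture $\leq_1$ as running from left to right and $\leq_2$ from bottom to top. The directions NE, NW, SE and SW always refer to strict inequalities in both orders.

\begin{definition}[Pattern]
A pattern is a permutation $\sigma$ of $\{1,\dots,n\}$ with $n\geq1$. An occurrence of $\sigma$ is a sequence $w_1<_1\dots<_1w_n$ such that $w_i<_2w_j$ iff $\sigma(i)<\sigma(j)$. A frame avoids $\sigma$ if it has no occurrence of it.
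\end{definition}

Exchanging the orders, or reversing one of them, can be mirrored in the syntax. Patterns related by these \emph{symmetries} therefore give equivalent decision problems.

A model is \emph{reduced} if no two distinct worlds are tied in both orders. In a reduced model, and in particular in a strict one, the formula
\[
\fun(\pi)=_{\mathit{def}}\Box\big[\pi\cap(\pi;({<_1}\cup{>_1}\cup{<_2}\cup{>_2}))\big]\bot
\]
says that $\pi$ is a partial function.

Our upper bound will apply to the following first-order sentences.

\begin{definition}[Basic sentence]
A basic sentence of width $k$ has the form $\forall x\,\chi(x)$, where $\chi$ is a Boolean combination of formulas $\exists y_1\dots y_{k-1}\,\theta(x,\bar y)$. Each $\theta$ is quantifier-free and uses $\leq_1$, $\leq_2$, equality and unary predicates.
\end{definition}

\begin{lemma}\label{lem:basic}
From a formula $\varphi$ one can compute in polynomial time a basic sentence $\Phi$ such that $\varphi$ is satisfiable on a frame iff that frame expands to a structure satisfying $\Phi$.
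\end{lemma}
\begin{proof}
Take a predicate for every subformula, including those in tests. When tests are read as predicates, each program has an existential definition of linear size. The truth condition of each subformula is then a Boolean combination of the required kind. Add that $\varphi$ holds somewhere and that no nominal of $\varphi$ holds at two points. The unused nominals suffice to name all worlds.
\end{proof}

\section{Agents without Trilemmas}\label{sec:321}

Fix a basic sentence $\Phi=\forall x\,\chi$ of width $k$. A \emph{colour} is a set of its unary predicates, and $\Lambda$ is the set of colours. We cut a strict $321$-avoiding structure into cells, and show that exponentially many representatives per cell suffice. In the infinite case a representative may stand for infinitely many worlds.

\subsection{Staircases}

Call a relation $\sqsubset$ a \emph{weak order} if it is transitive and any two distinct points are related in at least one direction. It is a linear order of \emph{clusters}. Each cluster is either one irreflexive point or a set of mutually related reflexive points.

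\begin{lemma}\label{lem:glue}
Weak orders on $Y$ and $Z$ that agree on $Y\cap Z$ are restrictions of a weak order on $Y\cup Z$.
\end{lemma}
\begin{proof}
Unite a cluster of $Y$ and a cluster of $Z$ whenever they meet. By agreement on $Y\cap Z$, this pairs clusters one to one, preserving order and reflexivity. Merge the two linear orders of clusters over their common part.
\end{proof}

\begin{definition}[Staircase]
A scale is a countable linear order $I$, whose elements are called cells. Each cell is labelled even or odd, and a cell $n$ and its immediate successor $n+1$, if there is one, have different labels. A staircase $S$ consists of a scale $I$, a nonempty countable set $X$, a weak order $\sqsubset$ on $X$, and maps $c:X\to I$ and $\lambda:X\to\Lambda$. It is sharp if $\sqsubset$ is irreflexive.
\end{definition}

Two cells \emph{share a column} if they are equal or are $n,n+1$ with $n$ even. They \emph{share a row} if they are equal or are $n,n+1$ with $n$ odd. A sharp staircase determines a strict structure $A(S)$ on $X$, coloured by $\lambda$. Its order $<_1$ compares $u$ and $v$ by $\sqsubset$ if their cells share a column, and by the order of their cells otherwise. Its order $<_2$ is defined likewise with rows. Points in conflict lie in consecutive cells, which have different parities. Hence $A(S)$ avoids $321$.

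The converse rests on the known greedy decomposition \cite{GV,Albert,JK}.

\begin{lemma}\label{lem:rep}
Every countable strict $321$-avoiding structure is $A(S)$ for a sharp staircase $S$. If the structure is finite, the scale can be taken finite.
\end{lemma}
\begin{proof}
In the finite case, remove blocks $B_0,B_1,\dots$ in turn. Let $B_n$ be the longest conflict-free initial segment of the remaining points, taken in $<_2$ for even $n$ and in $<_1$ for odd $n$.

Let $n$ be even. All later blocks lie above $B_n$. Suppose that a point $q$ of a later block is left of some $p\in B_n$. All points $q'\leq_1q$ of later blocks are NW of $p$, so no two of them are in conflict. Hence $q\in B_{n+1}$. The blocks after $B_{n+1}$ therefore lie NE of $B_n$. The case of odd $n$ is symmetric.

Put $B_n$ in cell $n$. Order $B_n\cup B_{n+1}$ by $<_1$ for even $n$ and by $<_2$ for odd $n$. These orders agree on their overlaps, and repeated use of Lemma~\ref{lem:glue} gives $\sqsubset$.

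In the infinite case, introduce a constant for each point. That the constants form the given structure inside some $A(S)$ is expressed by a two-sorted first-order theory. It is finitely satisfiable by the finite case. Take a countable model, keep its scale, and discard the unnamed points of $X$.
\end{proof}

We next evaluate $\Phi$ on staircases that need not be sharp.

\begin{definition}[Scheme and match]
A scheme is a sharp staircase with at most $3k$ cells and at most $k$ points, one of which is distinguished. Its runs are its maximal intervals of nonempty cells. A match of the scheme at a point $v$ of a staircase $S$ is a map $f$ from its points to $S$ such that:
\begin{enumerate}
\item $f$ sends the distinguished point to $v$, and preserves colours and the parities of cells;
\item for $p,q$ in the same run, $f$ preserves the signed distance between their cells, and $p\sqsubset q$ implies $f(p)\sqsubset f(q)$;
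\item if $p$ is in an earlier run than $q$, then $c(f(p))<n<c(f(q))$ for some cell $n$.
\end{enumerate}
\end{definition}

Declare $\exists\bar y\,\theta$ true at $v$ if some scheme matches at $v$ whose structure satisfies $\exists\bar y\,\theta$ at its distinguished point. Write $S\Vdash\Phi$ if this makes $\chi$ true at every point.

If $S$ is sharp, then $S\Vdash\Phi$ iff $A(S)\models\Phi$. Indeed, every match is then an embedding of structures. Conversely, every set of at most $k$ points containing $v$ is the image of a match at $v$. To obtain the scheme, keep the cells of these points and replace each nonempty gap between them by one or two empty cells, as parity requires.

The \emph{letter} of a point $v$ is $(c(v),\lambda(v))$. An \emph{occurrence} of a word $a_1\dots a_m$ is a sequence $v_1\sqsubset\dots\sqsubset v_m$ with these letters; reflexive points may be repeated. It is \emph{before} $v$ if $v_m\sqsubset v$, and \emph{after} $v$ if $v\sqsubset v_1$. The empty word occurs before and after every point. A \emph{window} is an interval of the scale with at most $k$ cells. A word is \emph{local} if its length is at most $k$ and its cells lie in one window.

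\begin{definition}[Profile]
The profile of $v$ consists of its letter $a$ and of all pairs $(\alpha,\beta)$ such that $\alpha a\beta$ is local, $\alpha$ occurs before $v$, and $\beta$ occurs after $v$.
\end{definition}

Profiles and local words contain all the information that $\Phi$ can use.

\begin{lemma}\label{lem:transfer}
Let $S,S'$ have the same scale and the same occurring local words. Suppose that every profile in $S'$ is a profile in $S$. If $S\Vdash\Phi$, then $S'\Vdash\Phi$.
\end{lemma}
\begin{proof}
A match consists of two things. The first is a placement of the runs on the scale, which turns each run, read in the order $\sqsubset$, into a local word. The second is an occurrence of each of these words, where the occurrence for the distinguished run passes through $v$ at the prescribed position. The occurrences for different runs can be chosen independently. So the same schemes match at a point of $S'$ and at a point of $S$ with the same profile.
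\end{proof}

\subsection{Thin Staircases}

Put $b=2(2k|\Lambda|)^k$. A staircase is \emph{thin} if each cell contains at most $b$ points. To thin a staircase, we keep the earliest end and the latest beginning of each local word. These need not exist in an infinite order, so we take them in the ultrafilter extension \cite{BdRV}, in the spirit of Fine's selection of maximal points \cite{Fine}.

\begin{lemma}\label{lem:thin}
If $S$ is sharp and $S\Vdash\Phi$, then $S'\Vdash\Phi$ for a thin staircase $S'$ on the same scale. If $S$ has finitely many points, $S'$ can be taken finite and sharp.
\end{lemma}
\begin{proof}
For $A\subseteq X$, put $\up A=\{y:\exists x\in A\ x\sqsubset y\}$, and define $\dn A$ dually. For ultrafilters $\fu,\fv$ on $X$, put $\fu\sqsubset\fv$ if for all $A\in\fu$ and $B\in\fv$ there are $x\in A$ and $y\in B$ with $x\sqsubset y$. Equivalently, $\up A\in\fv$ for all $A\in\fu$. Equivalently again, $\dn B\in\fu$ for all $B\in\fv$.

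This relation is transitive because $\up\up A\subseteq\up A$. If distinct $\fu,\fv$ were unrelated, intersecting three members of $\fu$ would give $A\in\fu$ with $A,\up A,\dn A\notin\fv$. But these three sets cover $X$. So the relation is a weak order.

Let $X_a$ be the set of points with letter $a$. For a nonempty word $\alpha$, let $L_\alpha$ be the set of last points of its occurrences in $S$, and $F_\alpha$ the set of first points. Thus
\begin{equation}\label{eq:last}
L_a=X_a,\qquad L_{\alpha a}=X_a\cap\up L_\alpha .
\end{equation}
For each nonempty local word $\alpha$ occurring in $S$, choose an ultrafilter $\ff_\alpha$ containing the sets $\{x\in L_\alpha:x\sqsubseteq e\}$ for all $e\in L_\alpha$. This is possible since they form a chain of nonempty sets. Every $A\in\ff_\alpha$ meets them all, so $\up L_\alpha\subseteq\up A$. Hence
\begin{equation}\label{eq:least}
\up L_\alpha\in\fv\quad\text{implies}\quad\ff_\alpha\sqsubset\fv .
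\end{equation}
Choose $\mathfrak g_\alpha$ dually from $F_\alpha$. The points of $S'$ are the ultrafilters $\ff_\alpha$ and $\mathfrak g_\alpha$. Each contains exactly one set $X_a$ and receives the letter $a$. At most $(2k|\Lambda|)^k$ local words end in a given cell, and at most that many begin there. So $S'$ is thin.

If $\fv$ ends an occurrence of $\alpha$ in $S'$, then $L_\alpha\in\fv$, by induction using (\ref{eq:last}). Conversely, $\ff_\alpha$ ends an occurrence of $\alpha$ in $S'$. This is clear for a single letter. If $\alpha=\alpha'a$ with $\alpha'$ nonempty, then $\up L_{\alpha'}\in\ff_\alpha$, so $\ff_{\alpha'}\sqsubset\ff_\alpha$ by (\ref{eq:least}), and induction applies.

It follows that the same local words occur in $S$ and $S'$. It also follows that a nonempty local word $\alpha$ occurs before $\fv$ in $S'$ iff $\up L_\alpha\in\fv$. Dually, $\beta$ occurs after $\fv$ iff $\dn F_\beta\in\fv$.

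Now let $\fv$ have letter $a$. Its profile depends on finitely many sets $\up L_\alpha$ and $\dn F_\beta$. Intersect $X_a$ with those among them that belong to $\fv$, and with the complements of the others. The result belongs to $\fv$, so it is nonempty. Any of its points has in $S$ the profile that $\fv$ has in $S'$. Lemma~\ref{lem:transfer} gives $S'\Vdash\Phi$.

If $X$ is finite, all ultrafilters are principal and $S'$ is a restriction of $S$.
\end{proof}

Reflexive points can be removed again by bulldozing \cite{Segerberg}.

\begin{lemma}\label{lem:bull}
If $S\Vdash\Phi$ for some staircase $S$, then $\Phi$ holds in a countable strict $321$-avoiding structure.
\end{lemma}
\begin{proof}
Order each reflexive cluster $K$ linearly, and replace it by $\mathbb Z\times K$ in the lexicographic order, keeping the letters. The result $S'$ is sharp. The projection to $S$ preserves $\sqsubset$. Every sequence $v_1\sqsubset\dots\sqsubset v_m$ of $S$ lifts to $S'$, and the copy of any one term may be prescribed. So occurring words and profiles are unchanged. By Lemma~\ref{lem:transfer}, $A(S')\models\Phi$.
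\end{proof}

\subsection{Complexity}

We describe thin staircases in the temporal logic with strict Until and Since. Its satisfiability problem is in PSPACE over the class of all linear orders \cite{Rabinovich}. The same holds over $\omega$ \cite{SC}, and hence over finite linear orders.

\begin{proposition}\label{prop:upper}
Satisfiability and finite satisfiability of basic sentences over strict $321$-avoiding structures are in EXPSPACE.
\end{proposition}
\begin{proof}
Take the scale as the flow of time, and give each cell $b$ slots. Propositional variables record the parity of the current cell $n$, its used slots and their colours. For slots $s,s'$ and $|d|<k$, a further variable records whether $(n,s)\sqsubset(n+d,s')$. Let $\mathbf X$ mean ``there is an immediate successor, and there'', and let $\mathbf F$ mean ``at some strictly later time''. Both are definable from Until.

We first express that a given scheme, with runs $\rho_1,\dots,\rho_l$, matches at slot $s$ of the current cell. Let $\mu_i$ say that $\rho_i$ can be matched starting at the current cell. It is a disjunction, over at most $b^k$ assignments of slots, of conjunctions of literals prefixed by powers of $\mathbf X$. If $\rho_i$ has $\ell_i$ cells, put
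\[
\nu_l=\mu_l,\qquad \nu_i=\mu_i\wedge\mathbf X^{\ell_i-1}\mathbf F\mathbf F\nu_{i+1}.
\]
Let $\rho_j$ be the distinguished run. Step back to its first cell and assert $\nu_j$, keeping in $\mu_j$ only the assignments that give slot $s$ to the distinguished point. Treat the earlier runs by the mirror-image formula.

Let $\Psi$ say that some slot is used, that parities alternate, that the recorded relation is a weak order on the used slots of every window, and that $\chi$ holds at every used slot. Up to isomorphism there are exponentially many schemes. So $\Psi$ can be computed in time $2^{|\Phi|^{O(1)}}$.

A thin staircase with $S\Vdash\Phi$ gives a model of $\Psi$. Conversely, take a model of $\Psi$, which we may assume countable. On a finite interval of cells, the recorded relations extend to one weak order: add one cell at a time, applying Lemma~\ref{lem:glue} to the largest window of the interval ending at the new cell. Any finite set of cells lies in finitely many finite intervals at infinite distance from each other, and the weak orders on these can be concatenated. Compactness gives a weak order on all used slots that agrees with every window. Matches consult $\sqsubset$ only inside windows, so we obtain a staircase with $S\Vdash\Phi$.

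By Lemmas~\ref{lem:rep}, \ref{lem:thin} and~\ref{lem:bull}, $\Psi$ is satisfiable iff $\Phi$ holds in a strict $321$-avoiding structure. For finite satisfiability, require irreflexivity as well and use finite flows of time.
\end{proof}

The bound is already attained by $\DLCA$.

\begin{proposition}\label{prop:lower}
Satisfiability and finite satisfiability of $\DLCA$ over strict $321$-avoiding models are EXPSPACE-hard.
\end{proposition}
\begin{proof}
Fix a deterministic Turing machine that decides an EXPSPACE-complete language in exponential space. Write its configurations as words of length $2^m$ over an alphabet $\Gamma$, with $\#$ at both ends and $m$ polynomial in the input length. An inner symbol of the next configuration is a function $f$ of the three symbols around its address.

Use atoms $\mathit{hub}$ and $\mathit{link}$, the symbols of $\Gamma$, and address bits $b_0,\dots,b_{m-1}$. Let $\mathit{sym}=\bigvee\Gamma$. Boolean formulas of polynomial size express that the address is the $\mathit{first}$ or the $\mathit{last}$, that the symbol is accepting ($\mathit{acc}$), and that it is the initial symbol for the current address ($\mathit{init}$).

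The program $(b_i?;{\equiv};b_i?)\cup(\neg b_i?;{\equiv};\neg b_i?)$ keeps bit $i$. Intersecting such programs, and distinguishing cases on the lowest zero bit, gives programs $\mathsf A_e$ of polynomial size that relate all worlds of address $a$ to all worlds of address $a+e$, for $e=-1,0,1$. With $\mathsf K={<_1}\cap{>_2}$, put
\begin{gather*}
\E=\mathit{hub}?;\mathsf K;\mathit{sym}?,\qquad
\N=(\mathit{hub}?;\mathsf K;\mathit{link}?;-\mathsf K;\mathit{hub}?)\cap{<_1},\\
\mathsf B_e=(-\E;-\N;\E)\cap\mathsf A_e .
\end{gather*}
Our formula asserts $\Diamond(\mathit{hub}\wedge[\E]\mathit{init})$ and $\fun(-\E)$. Under $\Box$, it asserts that the symbols are mutually exclusive, that no rejecting symbol holds, and that
\begin{gather*}
\mathit{hub}\to\langle\E\rangle\mathit{first},\qquad
\langle-\E\rangle\top\wedge\neg\mathit{last}\to\langle(-\E;\E)\cap\mathsf A_1\rangle\top,\\
\mathit{sym}\wedge(\mathit{first}\vee\mathit{last})\to\#,\qquad
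\mathit{hub}\wedge\neg\langle\E\rangle\mathit{acc}\to\langle\N\rangle\top,\\
\langle\mathsf B_{-1}\rangle\gamma\wedge\langle\mathsf B_0\rangle\gamma'\wedge\langle\mathsf B_1\rangle\gamma''\to f(\gamma,\gamma',\gamma'')\qquad(\gamma,\gamma',\gamma''\in\Gamma).
\end{gather*}

In a strict model of this formula, every hub has $\E$-successors of all addresses. Follow $\N$ from the initial hub. By induction, as long as the computation lasts, the $\E$-successors of the $t$-th hub carry the symbols of the $t$-th configuration. So the machine does not reject.

Conversely, suppose that it accepts. List the positions of its successive configurations, with a link after each configuration, and put the $j$-th item at the point $(j,j)$. If a configuration and its adjacent links occupy the items $a$ to $a'$, put its hub at $(a-\frac12,a'+\frac12)$. Then $\mathsf K$ relates the hub to exactly these items, and the formula holds. The model is finite and strict. It is the union of two increasing sets, so it avoids $321$.
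\end{proof}

With Lemma~\ref{lem:basic} and symmetry, the two propositions give the result of this section.

\begin{theorem}\label{thm:321}
For $\sigma\in\{123,321\}$, satisfiability and finite satisfiability of one-agent $\DLCA$ over strict $\sigma$-avoiding models are EXPSPACE-complete.
\end{theorem}

\section{The Other Short Patterns}\label{sec:132}

A frame avoids $132$ iff no two worlds in conflict are both NE of a third. Permutations with this property have a familiar tree structure. We need a version for countable frames, in order to use Rabin's theorem that the monadic second-order (MSO) theory of the infinite ternary tree is decidable \cite{Rabin}.

\begin{lemma}\label{lem:tree}
Satisfiability and finite satisfiability of first-order sentences with unary predicates are decidable over strict $132$-avoiding frames.
\end{lemma}
\begin{proof}
Order $Q=\{0,1\}^*\#$ lexicographically, with $0<\#<1$. Call its elements \emph{central}, \emph{left} or \emph{right} according to their length modulo $3$. The order has no endpoints and each kind is dense. So every countable linear order with elements of these three kinds embeds in $Q$.

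Let $U$ consist of the words $q_1\dots q_n$, with $q_i\in Q$, in which $q_n$ and only $q_n$ is central. Two distinct members of $U$ first differ at factors $q<q'$. Declare the member containing $q'$ to be NE, NW or SE of the other when $q'$ is central, left or right, respectively. The set $U$ and these relations are MSO-definable in the ternary tree, and so is finiteness. It suffices to embed every strict $132$-avoiding frame in $U$. We can then ask whether some subset of $U$ is such a frame and has an expansion satisfying the given sentence.

Enumerate the frame. Let $Y$ be a nonempty subset, and let $C$ be a maximal increasing subset of $Y$ containing its first enumerated element. For $p\in Y$, let $C(p)$ be the set of points of $C$ equal to $p$ or NE of it. This is a final segment of $C$.

Let $p\in Y\setminus C$. No point of $C$ is SW of $p$, since avoidance of $132$ would then make $C\cup\{p\}$ increasing. Thus $p$ is in conflict with every point of $C\setminus C(p)$, and this set is nonempty by maximality. Since $C$ is increasing, $p$ is NW of all these points or SE of all of them. Call $p$ left or right accordingly, and call the points of $C$ central.

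Group the points into blocks with the same $C(p)$ and the same kind. Central blocks are singletons. Order the blocks by decreasing $C(p)$, and in case of equality in the order right, left, central. Let $p'$ lie in a later block than $p$.
\begin{itemize}
\item If $p'$ is central, then $p'\in C(p)$, so $p'$ is NE of $p$.
\item Suppose that $p'$ is left and that there is $c\in C(p)\setminus C(p')$. Then $p'$ is above $c$, hence above $p$. If it were right of $p$, then $p,p',c$ would form $132$. So $p'$ is NW of $p$. Symmetrically, a right $p'$ is SE of $p$ when such a $c$ exists.
\item Otherwise $C(p)=C(p')$, $p$ is right and $p'$ is left. Any point of $C\setminus C(p)$ shows that $p'$ is NW of $p$.
\end{itemize}
Starting with the whole frame, embed the order of blocks in $Q$ to obtain the first factor of each point's word. Repeat inside every noncentral block. Each step removes the first enumerated point of the current set, so every point becomes central after finitely many steps. This gives the embedding.
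\end{proof}

For this pattern, ties can be broken without harm.

\begin{lemma}\label{lem:break}
The preorders of a $132$-avoiding frame can be refined to linear orders that avoid $132$.
\end{lemma}
\begin{proof}
Call a world \emph{low} if no world is SW of it. Within a class of $\approx_1$, put first the non-low worlds in increasing $\leq_2$-order, and then the low worlds in decreasing $\leq_2$-order. Treat $\approx_2$ symmetrically. Order worlds tied in both preorders in the same way in the two refinements if they are non-low, and in opposite ways if they are low.

If $a$ is low and is SW of $a'$ in the new frame, then it was so in the old frame. If two non-low worlds are in conflict in the new frame, then they were so in the old one. Now let $a_1,a_2,a_3$ be a new occurrence of $132$. Take $a=a_1$ if $a_1$ is low, and otherwise take $a$ SW of $a_1$ in the old frame. There $a$ is SW of $a_2$ and $a_3$. These two worlds are thus non-low, and $a,a_2,a_3$ is an old occurrence of $132$, a contradiction.
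\end{proof}

\begin{theorem}\label{thm:132}
For $\sigma\in\{1,12,21,132,213,231,312\}$, satisfiability and finite satisfiability of one-agent $\DLCA$ over $\sigma$-avoiding models are decidable, with or without ties.
\end{theorem}
\begin{proof}
Given a $132$-avoiding frame, refine it by Lemma~\ref{lem:break}. Enumerate the classes of $\approx_j$. Give each class one of three marks, different from those of the nearest previously marked classes on either side. Then $u\approx_jv$ iff the mark is constant on the closed interval between $u$ and $v$ in the refined order. Conversely, for any marking of a strict $132$-avoiding frame, this condition defines two total preorders that avoid $132$.

So Lemma~\ref{lem:tree} extends to frames with ties. Strictness and avoidance of a pattern are first-order conditions, and every listed pattern is contained in a symmetry of $132$. Now apply Lemma~\ref{lem:basic}.
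\end{proof}

\section{Undecidability}\label{sec:undec}

\subsection{Counter Machines}

All our undecidability proofs use the following configuration.

\begin{definition}[Array]
An $(h,m)$-array for a program $\N$ is a finite reduced model with worlds $a_{t,i}$, for $0\leq t\leq h$ and $0\leq i\leq m$, such that $<_1$ orders these worlds lexicographically by $(t,i)$, and $\N$ denotes exactly $\{(a_{t,i},a_{t+1,i}):t<h,\ i\leq m\}$. Other worlds may be present.
\end{definition}

\begin{lemma}\label{lem:array}
Let $\N$ be a nominal-free program. If a class of frames carries $(h,m)$-arrays for $\N$ for all $h,m\geq1$, then satisfiability and finite satisfiability over that class are undecidable.
\end{lemma}
\begin{proof}
Consider deterministic two-counter machines started in a non-halting state $q_0$ with empty counters. A step depends on the state and on which counters are zero, and changes each counter by at most one. There are two halting states, $q_+$ and $q_-$, and the counters are emptied before halting. These machines simulate Turing machines \cite{Minsky}, so no decidable set separates those that reach $q_+$ from those that reach $q_-$.

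Take fresh atoms for the states, and fresh atoms $p_j,\mathit{new}_j,\mathit{old}_j$ for $j=1,2$. Let $\mathit{st}$ be the disjunction of the states, and put
\[
\E=\mathit{st}?;({<_1}\cap(\N;{>_1})),\qquad
\mathsf S=\N\cap(-\E;\N;\E),\qquad z_j=[\E]\neg p_j .
\]
Let $\varphi$ be the conjunction of the following, for $j=1,2$.
\begin{enumerate}
\item $\fun(\pi)$ for each $\pi$ among $\N$, $-\N$, $-\E$, $(\E;\mathit{new}_j?)$ and $(\E;\mathit{old}_j?)$.
\item $\Box(\mathit{new}_j\vee\mathit{old}_j\to p_j)$.
\item $\Box(p_j\wedge\neg\mathit{old}_j\to\langle\mathsf S\rangle(p_j\wedge\neg\mathit{new}_j))$ and\\
$\Box(p_j\wedge\neg\mathit{new}_j\to\langle-\mathsf S\rangle(p_j\wedge\neg\mathit{old}_j))$.
\item For each non-halting state $q$ and each choice of truth values for $z_1,z_2$, a formula describing the corresponding step. It says that at every world satisfying $q$ and these values, $\langle\N\rangle q'$ holds for the next state $q'$, $\langle\E\rangle\mathit{old}_j$ holds iff counter $j$ is decremented, and $\langle\N;\E\rangle\mathit{new}_j$ holds iff it is incremented.
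\item $\Diamond(q_0\wedge z_1\wedge z_2)\wedge\Box\neg q_-$.
\item $\Box(p\to[{\approx_1}\cap{\approx_2}]p)$ for every atom $p$ in the preceding items.
\end{enumerate}

Suppose that the machine reaches $q_+$ in $h$ steps, with counters bounded by $m\geq1$. In an $(h,m)$-array, label $a_{t,0}$ by the state at time $t$. Make $p_j$ true at $a_{t,i}$ iff $i$ lies between $1$ and the value of counter $j$ at time $t$. Mark such a world $\mathit{new}_j$ if $p_j$ fails at $a_{t-1,i}$, and $\mathit{old}_j$ if it fails at $a_{t+1,i}$. The fresh atoms are false elsewhere. For $t<h$, the program $\E$ relates $a_{t,0}$ to the worlds strictly $<_1$-between it and $a_{t+1,0}$. Since the counters are empty at times $0$ and $h$, all conjuncts hold.

Suppose next that $\varphi$ has any model at all. Identify worlds that are tied in both orders, which item 6 permits. By simultaneous induction, the quotient map and all its sections preserve the programs and subformulas of $\varphi$. We may therefore assume that the model is reduced.

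Let $n_j(w)$ be the number of $\E$-successors of $w$ satisfying $p_j$, and let $w'$ be the $\N$-successor of $w$. By items 1 and 3, $\N$ is a bijection from the $\E$-successors of $w$ satisfying $p_j\wedge\neg\mathit{old}_j$ to those of $w'$ satisfying $p_j\wedge\neg\mathit{new}_j$. By items 1, 2 and 4, if $w$ satisfies a non-halting state and the numbers $n_j(w)$ are finite, then $w'$ satisfies the next state and the numbers $n_j(w')$ are the next counter values. Starting from item 5, we follow the whole computation. So it does not reach $q_-$.

A decision procedure for either problem would thus separate the two sets of machines.
\end{proof}

\subsection{Trilemmas and Ties}

From now on the atoms $t_0,t_1,t_2,t_3$ record the first index $n$ of a world modulo $4$.

\begin{proposition}\label{prop:ties}
If ties are allowed, satisfiability and finite satisfiability over $321$-avoiding models are undecidable.
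\end{proposition}
\begin{proof}
Take worlds $(n,i)$ for $0\leq n\leq4h$ and $0\leq i\leq m$, and let $e_i=i/(m+1)$. Put $(n,i)$ at the point $(n+e_i,n-1+e_i)$ for even $n$, and at $(n-1+e_i,n+e_i)$ for odd $n$. The model is reduced. It lies on two increasing lines, so it avoids $321$. With $a_{t,i}=(4t,i)$, it is an array for
\[
\N=t_0?;{\approx_1};t_1?;{\approx_2};t_2?;{\approx_1};t_3?;{\approx_2};t_0?\,.
\]
Apply Lemma~\ref{lem:array}.
\end{proof}

\subsection{Patterns of Length Four}

To dispense with ties, we replace each world by two \emph{twins}. Instead of being tied with the next world, they enclose the next twins.

Fix $h,m$ and put $\varepsilon=1/(10m+10)$. Let $\delta_n=1$ if $n$ is $0$ or $3$ modulo $4$, and $\delta_n=-1$ otherwise. We use three \emph{layouts}, each given by numbers $c_n,d_n$ for $n\geq-1$:
\[
\begin{array}{lll}
\text{straight:}&c_n=n,&d_n=1;\\
\text{alternating:}&c_n=n,&d_n=\delta_n;\\
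\text{spiral:}&c_n=\delta_n(n+2),&d_n=\delta_n.
\end{array}
\]

\begin{definition}[Plain and twisted models]
The worlds are the triples $(n,i,s)$ with $0\leq n\leq4h$, $0\leq i\leq m$ and $s=\pm1$. We call $n$ the level, and the worlds $(n,i,\pm1)$ twins. Put
\[
\mathit{out}=c_n+d_n\varepsilon(5i+2s),\qquad
\mathit{in}=c_{n-1}+d_{n-1}\varepsilon(5i+s).
\]
The plain model places $(n,i,s)$ at $(\mathit{out},\mathit{in})$ for even $n$, and at $(\mathit{in},\mathit{out})$ for odd $n$. The twisted model is obtained by exchanging the heights of twins at all levels divisible by $4$. In both models an atom $g$ holds exactly at the worlds $a_{t,i}=(4t,i,-1)$.
\end{definition}

All the $\varepsilon$-terms have absolute value below $\frac12$, and the $c_n$ are distinct integers. Hence the models are strict and have the following properties.
\begin{description}
\item[(P1)] In their $\mathit{out}$-coordinate, the twins $(n,i,\pm1)$ enclose exactly the twins $(n+1,i,\pm1)$, or nothing if $n=4h$.
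\item[(P2)] In their $\mathit{in}$-coordinate, twins enclose nothing.
\item[(P3)] In the plain model, the worlds at levels divisible by $4$ are ordered lexicographically by both orders. In the twisted model, the only conflicts among them are between twins.
\end{description}

\begin{lemma}\label{lem:twist}
There is a nominal-free program $\N$ for which every twisted model is an $(h,m)$-array.
\end{lemma}
\begin{proof}
By (P3), the program
\[
\T_0=t_0?;(({<_1}\cap{>_2})\cup({>_1}\cap{<_2}));t_0?
\]
is the twin relation at levels divisible by $4$. For $r=0,1,2,3$, let $<$ and $>$ refer to the first order if $r$ is even, and to the second if $r$ is odd. Define
\begin{align*}
\T_{r+1}&=t_{r+1}?;\big(({<}\cap({>};\T_r;{>}))\cup({>}\cap({<};\T_r;{<}))\big);t_{r+1}?\qquad(r\leq2),\\
\mathsf L_r&=({<}\cap(\T_r;{>}))\cup({>}\cap(\T_r;{<})).
\end{align*}
The first program relates two distinct worlds enclosed by one $\T_r$-pair. By (P1) and induction, $\T_r$ is the twin relation at the levels congruent to $r$ modulo $4$. The second program leads from a world at such a level to the worlds between it and its twin, that is, from $(n,i,s)$ to $(n+1,i,\pm1)$. So $\N=g?;\mathsf L_0;\mathsf L_1;\mathsf L_2;\mathsf L_3;g?$ is as required.
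\end{proof}

It remains to find a suitable layout for each pattern.

\begin{lemma}\label{lem:avoid}
The twisted straight models avoid $4321$, $4312$, $4231$ and $2431$. The twisted alternating models avoid $2341$. The twisted spiral models avoid $3412$ and $3142$.
\end{lemma}
\begin{proof}
Call a world even or odd according to its level. By (P2), twisting changes no comparison except those between twisted twins. So an occurrence in the twisted model that is not one in the plain model must contain twisted twins. By (P1) and (P2), they have the following property.
\begin{description}
\item[($*$)] They play the roles of entries $v+1$ and $v$, in this order, and all entries positioned between them belong to one pair of twins at the next level.
\end{description}

\emph{Straight layout.} In the plain model the even worlds form an increasing set, and so do the odd ones. No even world is NW of an odd one. So in the twisted model nothing is NW of an odd world. The last two worlds of a decreasing triple are therefore even, and hence twins. In $4321$ and $4312$, the entry $3$ would be a twin of both $2$ and $1$. In $4231$, the entry $1$ would be a twin of both $2$ and $3$. In $2431$, the twins $3$ and $1$ would enclose $2$ in height, contrary to (P2).

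\emph{Alternating layout.} In the plain model, an even level $n$ is an increasing set near $(n,n-1)$. An odd level $n$ is a decreasing set near $(n-1,n)$. The worlds NW of an even world lie in the two adjacent levels, and those NW of an odd world lie in its own level. In both cases they contain no increasing triple, so $2341$ is avoided. In a new occurrence, ($*$) makes $2$ and $1$ twisted twins, and $3$ and $4$ twins at an odd level. But odd levels are decreasing.

\emph{Spiral layout.} The levels congruent to $0,1,2,3$ lie in the NE, SE, SW and NW quadrants of the plane, respectively. In the plain model the even worlds form an increasing set and the odd worlds a decreasing set. The pattern $3412$ has no partition into two such sets, so it is avoided.

The pattern $3142$ has only one such partition, with $1,4$ increasing and $3,2$ decreasing. Let $p_v=(x_v,y_v)$ play entry $v$ in an occurrence. If the odd world $p_3$ were in the SE quadrant, so would be the even world $p_1$. Hence $p_3$ is in the NW quadrant. Comparing $p_2$ with $p_4$ likewise puts $p_2$ in the SE quadrant. As $p_1$ is below $p_2$ and $p_4$ is above $p_3$, they are in the SW and NE quadrants. Even worlds satisfy $|x|>|y|$, and odd worlds satisfy $|y|>|x|$. With the inequalities of the pattern, this gives
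\[
|x_3|>|x_1|>|y_1|>|y_2|>|x_2|>|x_4|>|y_4|>|y_3|>|x_3|,
\]
which is impossible.

Finally, in a new occurrence of $3412$ or $3142$, ($*$) makes $3$ and $2$ twisted twins. They lie in the NE quadrant. The entry $4$ is positioned between them, so it lies in the SE quadrant. It is then below them, a contradiction.
\end{proof}

The classification follows.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a pattern. The following hold for both satisfiability and finite satisfiability of one-agent $\DLCA$.
\begin{enumerate}
\item Over strict $\sigma$-avoiding models, the problem is decidable iff $\sigma$ has length at most $3$.
\item Over all $\sigma$-avoiding models, it is decidable iff $\sigma$ has length at most $3$ and $\sigma\notin\{123,321\}$.
\end{enumerate}
The undecidable cases are already undecidable for nominal-free formulas.
\end{theorem}
\begin{proof}
The decidable cases are Theorems~\ref{thm:321} and~\ref{thm:132}. Proposition~\ref{prop:ties} and symmetry cover $123$ and $321$ with ties. The seven patterns of Lemma~\ref{lem:avoid} lie in distinct symmetry types, of sizes $2,4,2,8,4,2,2$, so they represent all $24$ patterns of length four. A model that avoids a subpattern of $\sigma$ also avoids $\sigma$. Lemmas~\ref{lem:array}, \ref{lem:twist} and~\ref{lem:avoid} therefore cover every pattern of length at least four, with or without ties.
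\end{proof}

\section{Two Extensions}\label{sec:ext}

Theorem~\ref{thm:321} depends on the choice of programs. Let $\mathsf{succ}$ be a new atomic program that leads from a world to the next more desirable one.

\begin{proposition}
Over strict $321$-avoiding models, satisfiability and finite satisfiability are undecidable for $\DLCA$ with $\mathsf{succ}$. Hence they are undecidable for first-order logic with unary predicates.
\end{proposition}
\begin{proof}
The plain straight models avoid $321$. By (P2), $(g?;\mathsf{succ})\cup-(g?;\mathsf{succ})$ is their twin relation at levels divisible by $4$. Use it as $\T_0$ in Lemma~\ref{lem:twist}. The proof of Lemma~\ref{lem:array} applies, since strict models need no quotient.
\end{proof}

The restriction to one agent is also necessary. In the multi-agent models of \cite{Lorini}, each agent has her own information sets and her own two orders on each of them.

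\begin{proposition}
Let $\sigma$ have length at least $2$. Over two-agent models in which each agent's orders are strict and avoid $\sigma$, satisfiability and finite satisfiability are undecidable.
\end{proposition}
\begin{proof}
In a one-agent formula, read $\equiv$ as the intersection of the two agents' indistinguishability relations. Read $\leq_j$ and $\leq_j^\sim$ as agent $j$'s plausibility order and its complement, restricted to that intersection. A model of the translation gives a strict one-agent model of the original formula.

Conversely, given a strict one-agent model, let agent $j$ have the single information set $W$ and the plausibility order $\leq_j$. Let her desirability order be $\leq_j$ or its converse, whichever avoids $\sigma$. Finally, both problems are undecidable over strict one-agent models, by Lemmas~\ref{lem:array} and~\ref{lem:twist}.
\end{proof}

\section{Conclusion and perspectives}\label{sec:end}

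We have determined, for every single forbidden pattern, whether the one-agent logic of cognitive attitudes is decidable. Indifference affects the answer only for trilemmas and their mirror image. Two questions remain open.

\paragraph{Several patterns}
We do not know which finite sets of forbidden patterns give decidability. The set $\{2143,3412\}$ is a natural next case: it admits the plain spirals but excludes the twisted ones.

\paragraph{Complexity}
The proof of Theorem~\ref{thm:132} passes through Rabin's theorem and gives no elementary bound. We have not determined the exact complexity for the patterns it covers.

\begin{thebibliography}{99}

\bibitem{Albert} M.~H. Albert, M.~D. Atkinson, R.~Brignall, N.~Ru\v{s}kuc, R.~Smith, and J.~West. Growth rates for subclasses of Av(321). \emph{Electronic Journal of Combinatorics}, 17:R141, 2010.

\bibitem{BKS} B.~J. Bednarczyk, D.~Kojelis, and K.~Szyma\'nski. Two variables and two-dimensional structures. arXiv:2610.20937, 2026.

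\bibitem{BdRV} P.~Blackburn, M.~de Rijke, and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{Fine} K.~Fine. Logics containing K4, Part II. \emph{Journal of Symbolic Logic}, 50:619--651, 1985.

\bibitem{GV} S.~Guillemot and S.~Vialette. Pattern matching for 321-avoiding permutations. In \emph{Proceedings of ISAAC}, 2009.

\bibitem{IK} J.~Iso-Tuisku and A.~Kuusisto. Uniform one-dimensional fragment over ordered structures. arXiv:1812.08732, 2018.

\bibitem{JK} V.~Jel\'inek and J.~Kyn\v{c}l. Hardness of permutation pattern matching. In \emph{Proceedings of SODA}, 2017. arXiv:1608.00529.

\bibitem{JOP} V.~Jel\'inek, M.~Opler, and J.~Pek\'arek. Griddings of permutations and hardness of pattern matching. In \emph{Proceedings of MFCS}, 2021. arXiv:2107.10897.

\bibitem{KK} E.~Kiero\'nski and A.~Kuusisto. One-dimensional fragment over words and trees. arXiv:2110.02678, 2021.

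\bibitem{Lorini} E.~Lorini. A qualitative theory of cognitive attitudes and their change. arXiv:2102.11025, 2021.

\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Rabin} M.~O. Rabin. Decidability of second-order theories and automata on infinite trees. \emph{Transactions of the American Mathematical Society}, 141:1--35, 1969.

\bibitem{Rabinovich} A.~Rabinovich. Temporal logics over linear time domains are in PSPACE. \emph{Information and Computation}, 210:40--67, 2012.

\bibitem{SZ} T.~Schwentick and T.~Zeume. Two-variable logic with two order relations. \emph{Logical Methods in Computer Science}, 8(1), 2012.

\bibitem{Segerberg} K.~Segerberg. \emph{An Essay in Classical Modal Logic}. Uppsala University, 1971.

\bibitem{StC} L.~Segoufin and B.~ten Cate. Unary negation. \emph{Logical Methods in Computer Science}, 9(3), 2013.

\bibitem{SC} A.~P. Sistla and E.~M. Clarke. The complexity of propositional linear temporal logics. \emph{Journal of the ACM}, 32:733--749, 1985.

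\end{thebibliography}
\end{document}
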